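# Existence of Otto-Dual Geodesics: Exact Transport by One Time-Independent Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein KL divergence is an action integral along a dual geodesic of the Otto metric. Such a geodesic pushes a density forward by the gradient flow of a time-independent potential, and its existence between two given densities was known only in special cases. We prove that on every closed connected Riemannian manifold, any two smooth positive densities are joined in this way by a $C^1$ potential whose gradient has unique trajectories. In dimension at least two, the actions of the geodesics joining two distinct densities are dense in $(0,\infty)$. On the circle, the potential can be taken $C^{1,1}$, but in general not $C^2$. The proof alternates a Nash-type corrugation with a construction that equalizes travel times while keeping the transport exact. The intermediate measures are not claimed to have densities.

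## 1 Introduction

Let $M$ be a closed connected Riemannian manifold of dimension $d$, and let $P_+^\infty(M)$ be its set of smooth positive probability densities. The Wasserstein KL (WKL) divergence of $\mu,\nu\in P_+^\infty(M)$ is

$$
\begin{gathered}
D^{\mathrm O}(\mu\mid\nu)=\inf\int_0^1 t\int_M|\nabla f|^2\,\mathrm d\gamma(t)\,\mathrm dt,\\
\text{where}\quad\partial_t\gamma+\operatorname{div}(\gamma\nabla f)=0,\quad \gamma(0)=\mu,\quad\gamma(1)=\nu,
\end{gathered}\tag{1}
$$

and the infimum runs over smooth potentials $f$ that do not depend on time (Ay, 2024; Stein, Datar and Ay, 2026). The curves $\gamma$ are the geodesics dual to the mixture connection with respect to the Otto metric. The same construction with the Fisher–Rao metric gives the reverse KL divergence.

Formula (1) rests on a basic question: is there a potential whose gradient flow carries $\mu$ exactly to $\nu$ in unit time? Stein, Datar and Ay list the absence of any existence criterion among the limitations of their theory.

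Two requirements compete. If $\Delta u=\mu-\nu$, the flow lines of $\nabla u$ carry $\mu$ to $\nu$, but each point needs its own travel time. Rescaling the field to equalize these times destroys the gradient structure. We show that both requirements can always be met with a $C^1$ potential.

### 1.1 Prior Work and Contributions

Quadratic potentials connect Gaussians (Datar and Ay, 2026) and elliptic densities with a common generator (Stein, Datar and Ay, 2026). The closest general result is due to De Nitti and Fernández-Real (2024). They realize monotone transport on the line by an autonomous field, generically Lipschitz, by solving Abel's equation. In $\mathbb R^d$ they glue such fields along transport rays, which provides neither a gradient structure nor uniqueness of the flow. Autonomous transports with a point-dependent travel time appear in Cao and Vanden-Eijnden (2022) and, for singular targets, in Lee et al. (2026). With time-dependent potentials, every diffeomorphism isotopic to the identity can be reached (Abdelgalil and Georgiou, 2026).

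We use several classical ideas: the flow of Moser (1965), the corrugation scheme of Nash (1954), the slowing of gradient flows by wiggly energies (Abeyaratne, Chu and James, 1996; Menon, 2002), transversality through unique continuation as in Uhlenbeck (1976), and the argument of Orlicz (1932) for uniqueness of trajectories under fast approximation.

Our contributions are the following.

1. Any two densities in $P_+^\infty(M)$ are joined by a dual geodesic with a $C^1$ potential and a unique flow (Theorem 3.1).
2. For $d\ge2$, existence reduces to a differential inequality. Every solution of this inequality is approximated, together with its action, by exact geodesics (Theorem 3.2).
3. For $d\geq 2$, the infimum in (1) over $C^1$ potentials is always zero. In the smooth class, the weakly lower semicontinuous envelope of $D^{\mathrm O}(\mu\mid\cdot)$ vanishes (Corollary 3.5).
4. The existence theorem is false for $C^2$ potentials, already on the circle (Proposition 3.4).

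We do not decide whether smooth potentials suffice for $d\ge2$; see Appendix B.

## 2 Dual Geodesics and Subsolutions

Fix $\mu\neq\nu$ in $P_+^\infty(M)$ and put $\rho_t=(1-t)\mu+t\nu$. Equal densities are joined by $f=0$.

**Definition 2.1 ($C^1$ dual geodesic).** A function $f\in C^1(M)$ is *admissible* if every initial value problem for $\dot x=\nabla f(x)$ has exactly one solution on $\mathbb R$. Its flow $\varphi_t$ then consists of homeomorphisms. We call $\gamma(t)=(\varphi_t)_\#\mu$ a *$C^1$ dual geodesic*, with action

$$
\mathcal A(f)=\int_0^1t\int_M|\nabla f|^2\,\mathrm d\gamma(t)\,\mathrm dt=\int_M\int_0^1\big(f(\varphi_1x)-f(\varphi_tx)\big)\,\mathrm dt\,\mathrm d\mu(x).
$$

**Remark 2.2 (Stability).** The curve $\gamma$ solves the continuity equation in (1) in the sense of distributions. If smooth fields converge uniformly to $\nabla f$, their flows converge uniformly to $\varphi$ on bounded time intervals, by the Arzelà–Ascoli theorem and uniqueness. Thus every $C^1$ dual geodesic is a limit of smooth ones, with convergence of the actions.

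**Definition 2.3 (Transport pair).** A *transport pair* $(v,a)$ consists of a smooth vector field and a smooth positive function with

$$\operatorname{div}(av)=\mu-\nu .$$

Its *Moser flow* $X_t$ is the flow of $av/\rho_t$. Since $\partial_t\rho_t+\operatorname{div}(av)=0$, the diffeomorphism $T=X_1$ pushes $\mu$ to $\nu$. If $\varphi$ denotes the flow of $v$, then

$$
T(x)=\varphi_{\tau(x)}(x),\qquad \tau(x)=\int_0^1\frac{a}{\rho_t}(X_tx)\,\mathrm dt .
$$

We call the smooth positive function $\tau$ the *travel time*.

A transport pair with $\tau\equiv1$ and $v=\nabla F$ gives a dual geodesic from $\mu$ to $\nu$. We relax the second condition to an inequality.

**Definition 2.4 (Subsolution).** Let $(v,a)$ be a transport pair and $F\in C^\infty(M)$. Define the *defect* $e=\nabla F-v$ and the action

$$
\mathcal A(v,a,F)=\int_M\int_0^{\tau(x)}\big(F(Tx)-F(\varphi_sx)\big)\,\mathrm ds\,\mathrm d\mu(x).
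$$

The triple is a *subsolution* if there are a finite nonempty set $Z$ and a constant $C$ such that, with $r=\operatorname{dist}(\cdot,Z)$,

$$
|v|+|e|\le Cr,\qquad\langle e,v\rangle\ge r^2/C .
$$

Its *relative defect* and its *margin* are

$$
Q=\frac{|e|^2}{\langle e,v\rangle}\quad\text{on }M\setminus Z,\qquad \mathfrak m=\inf_{M\setminus Z}\frac{\langle e,v\rangle}{|v|^2}>0 .
$$

For a subsolution, $Q$ is bounded, $|v|$ is comparable to $r$, and

$$
\mathfrak m|v|\le|e|\le Q|v|,\qquad |v|^2\le \mathrm dF(v)\le|\nabla F|^2. \tag{2}
$$

## 3 Existence of Dual Geodesics

**Theorem 3.1 (Existence).** *Let $\mu\ne\nu$ belong to $P_+^\infty(M)$.*

1. *There is an admissible $f\in C^1(M)$, with finitely many critical points, such that $(\varphi_1)_\#\mu=\nu$.*
2. *If $d\ge2$, the actions of such potentials are dense in $(0,\infty)$.*

The theorem follows from the next three statements.

**Theorem 3.2 (Existence criterion).** *Let $d\ge2$, and let $(v,a,F)$ be a subsolution with $\tau\le1$. For every $\varepsilon>0$ there is an admissible $f\in C^1(M)$ with critical set $Z$ such that*

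$$
(\varphi_1)_\#\mu=\nu,\qquad\|f-F\|\le\varepsilon,\qquad|\mathcal A(f)-\mathcal A(v,a,F)|\le\varepsilon .
$$

*Proof.* See Appendix A.5. ∎

**Proposition 3.3 (Subsolutions exist).** *If $d\ge2$, every positive number is the action of a subsolution with $\tau\le1$.*

*Proof.* See Appendix A.2. ∎

**Proposition 3.4 (The circle).** *If $d=1$, there is a $C^{1,1}$ potential with finitely many critical points and $(\varphi_1)_\#\mu=\nu$. For some pairs on $\mathbb R/\mathbb Z$ no $C^2$ potential exists, so that $D^{\mathrm O}(\mu\mid\nu)=\infty$.*

*Proof.* See Appendix A.6. ∎

Stein, Datar and Ay show that the WKL formula is lower semicontinuous on elliptic distributions. On the full density manifold the divergence behaves very differently.

**Corollary 3.5 (Relaxation of WKL).** *Let $d\ge2$. For all $\mu,\nu\in P_+^\infty(M)$ there are $\nu_k\in P_+^\infty(M)$ with $W_\infty(\nu_k,\nu)\to0$ and $D^{\mathrm O}(\mu\mid\nu_k)\to0$.*

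*Proof.* Take potentials from Theorem 3.1 whose actions tend to zero, approximate them in $C^1$ by smooth functions, and apply Remark 2.2. ∎

## 4 The Two Steps of the Iteration

Both steps keep the relation $\operatorname{div}(av)=\mu-\nu$ exact and leave the subsolution unchanged near $Z$. Tildes mark the new objects. The first step reduces the defect and hardly changes the travel time.

**Proposition 4.1 (Reducing the defect).** *There is a continuous increasing function $\Lambda\colon[0,\infty)\to[1,\infty)$, depending only on $d$, with $\Lambda(q)=1+O(\sqrt q)$ as $q\to0$, for which the following holds.*

*Let $(v,a,F)$ be a subsolution, $O\subset M\setminus Z$ open, $\xi\in C_c^\infty(O)$ with $\xi^2<1$, and $\eta>0$. Then there are a subsolution $(\tilde v,\tilde a,\tilde F)$ and a diffeomorphism $H$, equal to $(v,a,F)$ and to the identity outside a compact subset of $O$, such that*

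1. *$\operatorname{dist}(H,\mathrm{id})$, $\|\tilde F-F\|$, $\|\tilde\tau-\tau\|$, $|\tilde{\mathcal A}-\mathcal A|$ and $\angle(\tilde v,H_*v)$ are at most $\eta$;*
2. *$|(DH)^{\pm1}|\le\Lambda(Q)$ and $|\tilde v-v|\le(\Lambda(Q)-1)|v|$ pointwise;*
3. *$\tilde Q\le(1-\xi^2)\Lambda(Q)Q$ and $\tilde{\mathfrak m}\ge\mathfrak m\inf\big((1-\xi^2)\Lambda(Q)^{-3}\big)$.*

*Proof.* See Appendix A.3. ∎

The second step brings the travel time close to $1$ and hardly changes the direction of $v$. Fix a probability density $\varpi\in C_c^\infty((0,1))$ and set

$$
\kappa_-=1-\|\varpi\|\,\|(1-1/\tau)_+\|,\qquad\kappa_+=1+\|\varpi\|\,\|(1/\tau-1)_+\|,
$$

$$
N=d\,|Z|,\qquad\Gamma=\min\Big\{\operatorname{osc}F,\ \|\tau\|\,\|\nabla F\|^2\int_0^1(1-z)\varpi(z)\,\mathrm dz\Big\}.
$$

**Proposition 4.2 (Synchronization).** *Let $d\ge2$. Let $(v,a,F)$ be a subsolution with $\tau=1$ on $Z$, $\kappa_->0$ and $\kappa_-^N(1+\mathfrak m)>1$. For every $\eta>0$ there are a subsolution $(\tilde v,\tilde a,F)$, unchanged near $Z$, and a positive function $\kappa$ with $\kappa_-^N-\eta\le\kappa\le\kappa_+^N+\eta$, such that*

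$$
|\kappa\tilde v-v|\le\eta|v|,\qquad\|\tilde\tau-1\|\le\eta,\qquad|\tilde{\mathcal A}-\mathcal A|\le\eta+N\Gamma\|\tau-1\| .
$$

*Proof.* See Appendix A.4. ∎

**Remark 4.3.** The change of speed is controlled by $\|\tau-1\|$ alone. This matters because corrugation makes $\tilde\tau-\tau$ small without making its derivative small. To obtain such control, we split each flow line into a circle of strands, each carrying almost all its mass near a single orbit of $T$. On a single orbit, a small error in the travel time is repaired by a small change of speed. The strands are then laid side by side, which requires $d\ge2$.

## 5 Conclusions and Future Work

A single time-independent gradient flow transports any smooth positive density exactly to any other. For $d\ge2$, the connecting geodesics are so numerous that minimizing their action gives zero. A nondegenerate extension of WKL beyond structured families therefore needs a rule that selects a geodesic, or a stronger regularity requirement on the potential.

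# Appendix

**Notation.** We write $\|\cdot\|$ for the supremum norm and $\mathbb T=\mathbb R/\mathbb Z$. Densities are identified with measures. The push-forward of a measure is $H_\#\mu$, and that of a vector field is $H_*v$. Vectors at nearby points are compared by parallel transport.

We use one covering fact. A closed $l$-manifold is covered by $l+1$ open sets, each a finite disjoint union of open sets of arbitrarily small diameter. To see this, take the open vertex stars in the barycentric subdivision of a fine triangulation and group them by the dimension of the corresponding simplex.

**Structure of the appendix.** Appendix A.1 introduces coordinates along flow lines, and A.2 constructs subsolutions. The two steps are proved in A.3 and A.4 and iterated in A.5. The circle is treated in A.6.

## A Proofs

### A.1 Coordinates along flow lines

Let $(v,a)$ be a transport pair. A *tube* is an open set $W$ parametrized diffeomorphically by $(s,y)\mapsto\varphi_s(y)$, where $s\in\mathbb R$ and $y$ ranges over a hypersurface $U$ identified with an open subset of $\mathbb R^{d-1}$. In a tube we write

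$$
v=\partial_s,\qquad\rho_t\,\mathrm{vol}=m_t\,\mathrm ds\,\mathrm dy,\qquad a\,\mathrm{vol}=J\,\mathrm ds\,\mathrm dy .
$$

We usually suppress $y$, and primes denote $\partial_s$. Then $J'=m_0-m_1$ and $Ts=s+\tau(s)$. The Moser flow solves $\dot X_t=J/m_t$, so $(1-t)J(X_t)+\int_s^{X_t}m_1$ is constant in $t$. Hence

$$
\int_s^{Ts}m_1=J(s),\qquad T_\#m_0=m_1 . \tag{3}
$$

**Lemma A.1 (Abel function).** *Suppose the orbits of $v$ have uniformly bounded length, as is the case for every subsolution. Then $T'$ is bounded below by a positive constant, and each tube carries a smooth function $A$ with*

$$
A\circ T=A+1,\qquad C^{-1}\le A'\le C,\qquad|A''|\le C .
$$

*Proof.* For a subsolution, $|\nabla F|\le Cr$ gives $\operatorname{dist}(F(x),F(Z))\le C|v(x)|^2$. Along an orbit, $|v|\,\mathrm ds\le\mathrm dF/|v|$ by (2). The length is therefore at most $C\int_{\min F}^{\max F}\operatorname{dist}(c,F(Z))^{-1/2}\,\mathrm dc<\infty$.

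The function $T'=1+\mathrm d\tau(v)$ is smooth on $M$. It does not vanish, because $DT(v)=T'\,v\circ T$, and it equals $1$ at a maximum of $\tau$. So it is positive on $M$, and $|\log T'|+|(\log T')'|\le C|v|$.

Since $|v(\varphi_sx)|\ge \exp(-Cs)|v(x)|$ for $s\geq0$ and $\min\tau>0$, the sum $\sum_{i\in\mathbb Z}|v(T^ix)|$ is at most a constant times the length of the orbit. By the chain rule, $(T^i)'$, $1/(T^i)'$ and $(T^i)''$ are bounded uniformly in $i\in\mathbb Z$.

Let $\beta$ be smooth and nondecreasing, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, with $\beta'>0$ on $[0,\|\tau\|]$. Put

$$A(s)=\sum_{i\in\mathbb Z}\big(\beta(T^is)-\beta(T^i0)\big).$$

Telescoping gives $A\circ T=A+1$. Every $T$-orbit in the tube meets $[0,\|\tau\|]$ and has boundedly many points in $\operatorname{supp}\beta'$, which gives the bounds. ∎

### A.2 Proof of Proposition 3.3

Solve $\Delta u_0=\mu-\nu$, and choose a ball $B$ on whose closure $\nabla u_0\neq0$. For a smooth field $Y$ with compact support in $B$, solve $\Delta u_Y=\mu-\nu-\operatorname{div}Y$.

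For $p\notin\overline B$, the linear map $Y\mapsto\mathrm d(u_Y-u_0)_p$ is onto. Otherwise its image annihilates some $0\ne z\in T_pM$. Let $G$ be the dipole Green function, for which $\Delta G$ is the distribution $h\mapsto\mathrm dh_p(z)$. It is integrable and harmonic off $p$, and

$$0=\mathrm d(u_Y-u_0)_p(z)=\int\langle\nabla G,Y\rangle\qquad\text{for all }Y.$$

So $G$ is constant on $B$. A harmonic function on a connected manifold that is constant on an open set is constant (Aronszajn, 1957). As $M\setminus\{p\}$ is connected, $G$ is constant, a contradiction.

By compactness, a finite-dimensional space of fields $Y$ already gives surjectivity on a neighborhood of the critical set of $u_0$. By parametric transversality, $u=u_Y$ is a Morse function for almost every small $Y$ in this space. For small $Y$ we also have $|Y|\le\frac12|\nabla u|$. Fix such a $Y$. For $\beta\in\mathbb R$ and $\ell>0$, set

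$$
F=\ell\int_0^u\exp(-\beta z)\,\mathrm dz,\qquad a=\frac2\ell\exp(\beta u),\qquad v=\frac{\nabla u+Y}{a}.
$$

Then $\operatorname{div}(av)=\mu-\nu$, $e=(\nabla u-Y)/a$ and $\langle e,v\rangle=(|\nabla u|^2-|Y|^2)/a^2$. This is a subsolution, with $Z$ the critical set of $u$. Its Moser flow does not depend on $\beta$ or $\ell$, so $\tau\le1$ for large $\ell$. Its action is

$$
\int_M\int_0^1\frac{2}{\rho_t(X_t)}\int_0^{u(X_1)-u(X_t)}\exp(-\beta z)\,\mathrm dz\,\mathrm dt\,\mathrm d\mu .
$$

This is independent of $\ell$ and continuous in $\beta$. Since $u(X_1)>u(X_t)$ off $Z$ for $t<1$, it tends to $0$ as $\beta\to\infty$ and to $\infty$ as $\beta\to-\infty$. ∎

### A.3 Proof of Proposition 4.1

Put $\Pi(q)=1+q+\sqrt{q(2+q)}$.

**Lemma A.2 (One corrugation).** *Let $(v,a)$ be a transport pair and $F\in C^\infty(M)$. Let $\vartheta$ be smooth on an open set $V$, with $\mathrm d\vartheta(v)>0$, and let $g\in C_c^\infty(V)$. Write $n=\nabla\vartheta/|\nabla\vartheta|$ and $w=\langle v,n\rangle$.*

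*For large $\lambda$ there are a transport pair $(\tilde v,\tilde a)$, a smooth function $\tilde F$, a diffeomorphism $H$, and a positive function $P$ with $P^{\pm1}\le\Pi(g^2/w)$, such that nothing changes outside $\operatorname{supp}g$ and, uniformly as $\lambda\to\infty$,*

$$
H\to\mathrm{id},\qquad\tilde F\to F,\qquad\tilde\tau\to\tau,\qquad\tilde{\mathcal A}\to\mathcal A,
$$

$$
DH=I+(P-1)\,n\otimes n+o(1),\qquad\tilde v=H_*v+o(1),\qquad\tilde e=e-g^2n+o(1).
$$

*Proof.*

**1. The diffeomorphism.** With $\varrho=g/\sqrt{2w+g^2}$, consider the Poisson kernel

$$
\mathsf P(x,z)=\frac{1-\varrho^2}{1-2\varrho\cos z+\varrho^2}.
$$

Its mean in $z$ is $1$, and its mean square is $(1+\varrho^2)/(1-\varrho^2)=1+g^2/w$. Moreover, $\mathsf P^{\pm1}\le(1+|\varrho|)/(1-|\varrho|)=\Pi(g^2/w)$. Therefore

$$
B(x,z)=\int_0^z(\mathsf P-1)\,\mathrm dz',\qquad G(x,z)=\frac1{|\nabla\vartheta|}\int_0^z\mathsf P\,\big((\mathsf P-1)w-g^2\big)\,\mathrm dz'
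$$

are smooth, periodic in $z$, and zero where $g=0$. From now on, $P$, $B$ and $G$ denote these three functions evaluated at $z=\lambda\vartheta(x)$. For $t\in[0,1]$, let

$$
H_t(x)=\exp_x\Big(\frac{tB}{\lambda}\,\frac{\nabla\vartheta}{|\nabla\vartheta|^2}\Big),\qquad H=H_1 .
$$

Then $DH_t=I+t(P-1)\,n\otimes n+O(1/\lambda)$ is invertible, with inverse bounded independently of $\lambda$. Each $H_t$ is thus a covering of $M$ homotopic to the identity, hence a diffeomorphism.

**2. The transport pair.** We have $H_\#(\mu-\nu)-(\mu-\nu)=-\operatorname{div}E$, where

$$
E=\int_0^1(H_t)_\#(\mu-\nu)\;(\partial_tH_t)\circ H_t^{-1}\,\mathrm dt=O(1/\lambda).
$$

Set $\tilde a=H_\#a$ and $\tilde v=H_*v+E/\tilde a$. Then $\operatorname{div}(\tilde a\tilde v)=H_\#(\mu-\nu)+\operatorname{div}E=\mu-\nu$, and

$$\tilde v\circ H=v+(P-1)wn+O(1/\lambda).$$

**3. The potential.** Set $\tilde F=F+\lambda^{-1}G\circ H^{-1}$. The inverse transpose of $DH$ sends $n$ to $n/P+O(1/\lambda)$, so

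$$\nabla\tilde F\circ H=\nabla F+\big((P-1)w-g^2\big)n+O(1/\lambda).$$

Subtracting the last two formulas gives the claim for $\tilde e$.

**4. The travel time.** Write an orbit of $\tilde v$ as $H(x(s))$. Then $\dot x=v(x)+O(1/\lambda)$, so the flows converge uniformly on bounded time intervals. The Moser time $t$, as a function of $s$, solves

$$
\frac{\mathrm dt}{\mathrm ds}=\frac{\rho_t}{\tilde a}(Hx)=P(x)\,\frac{\rho_t}{a}(x)+O(1/\lambda),\qquad t(0)=0,
$$

and reaches $1$ at $s=\tilde\tau$. Along the orbit,

$$P-1=\frac{\mathrm d}{\mathrm ds}\,\frac{B}{\lambda\,\mathrm d\vartheta(v)}+O(1/\lambda),$$

so $s^*=\int_0^sP=s+O(1/\lambda)$. In the variable $s^*$, the equation for $t$ is an $O(1/\lambda)$ perturbation of the one for $(v,a)$, whose right-hand side is bounded below by a positive constant. Thus $\tilde\tau\to\tau$ uniformly, and $\tilde{\mathcal A}\to\mathcal A$ follows. ∎

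We now prove the proposition. Define

$$\Lambda_0=1,\qquad\Lambda_{i+1}(q)=\Lambda_i(q)\,\Pi\big(q\Lambda_i(q)\big),\qquad\Lambda=\Lambda_{d+1}^{\,d+2}.$$

We work in a fixed compact neighborhood of $\operatorname{supp}\xi$ inside $O$. There $\hat e=e/|e|$ is smooth, $w_0=\langle v,\hat e\rangle>0$, and $|e|=Qw_0$.

Cover $\operatorname{supp}\xi$ by open sets $V_0,\dots,V_d$, each a finite disjoint union of small pieces. On each piece choose $\vartheta_i$ affine in normal coordinates, so that $n_i=\hat e+o(1)$ as the mesh tends to zero. Choose $\psi_i\in C_c^\infty(V_i)$ with $\sum\psi_i^2=1$ on $\operatorname{supp}\xi$. Apply Lemma A.2 successively with $g_i=\psi_i\xi|e|^{1/2}$.

Below, $o(1)$ denotes terms that can be made uniformly small by choosing first the mesh and then each frequency in turn. We claim that after $i$ corrugations the field is

$$
v+(w_i-w_0)\hat e+o(1),\qquad\text{where }w_i>0\text{ and }(w_i/w_0)^{\pm1}\le\Lambda_i(Q).
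$$

If this holds for $i$, the component of the field along $n_i$ is $w_i+o(1)>0$, so the lemma applies. Since $g_i^2/w_i\le Q\Lambda_i(Q)$, the claim follows for $i+1$.

Let $H$ be the composition of the $d+1$ diffeomorphisms. Then

$$
\tilde e=(1-\xi^2)e+o(1),\qquad\tilde v=H_*v+o(1),\qquad|(DH)^{\pm1}|\le\Lambda_{d+1}(Q)^{d+1}+o(1),
$$

$$
|\tilde v-v|\le(\Lambda_{d+1}(Q)-1)|v|+o(1),\qquad\langle\tilde e,\tilde v\rangle\ge\frac{(1-\xi^2)\langle e,v\rangle}{\Lambda_{d+1}(Q)}+o(1).
$$

On our compact set, $Q$, $|v|$ and $(1-\xi^2)\langle e,v\rangle$ are bounded below by positive constants. The new triple is therefore a subsolution, and the spare factor $\Lambda_{d+1}(Q)>1$ in $\Lambda(Q)$ absorbs the errors. This gives all three assertions. ∎

### A.4 Proof of Proposition 4.2

**Lemma A.3 (One tube).** *Let $d\ge2$ and let $(v,a,F)$ be a subsolution with $\kappa_->0$. Let $K$ be a compact subset of a tube $W$, and let $\eta>0$. There are a transport pair $(\tilde v,\tilde a)$, a smooth function $\kappa$ with values in $[\kappa_-,\kappa_+]$, and a cutoff $\chi\in C_c^\infty(W;[0,1])$ equal to $1$ on $K$, such that $(\tilde v,\tilde a,\kappa)=(v,a,1)$ outside a compact subset of $W$ and*

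$$
|\kappa\tilde v-v|\le\eta|v|,\qquad\|\tilde\tau-\hat\tau\|\le\eta,\qquad|\tilde{\mathcal A}-\mathcal A|\le\eta+\Gamma\|\tau-1\|,
$$

*where $\hat\tau=(1-\chi)\tau+\chi$.*

*Proof.* We choose a length $L_0$, a density $p$, a length $L$ and a frequency $\sigma$, in this order. Let $A$ be given by Lemma A.1. All objects below depend smoothly on $y$.

**1. Speeds on the strands.** Fix $\chi_0\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ on $[-1,1]$. Put $\chi=\chi_0(s/L_0)\chi_1(y)$, where $\chi_1\in C_c^\infty(U;[0,1])$ equals $1$ on the projection of $K$ and $L_0$ is large.

For $\omega\in\mathbb T$, the points with $A(s)\equiv\omega \pmod 1$ form one $T$-orbit $(s_i)_{i\in\mathbb Z}$. Define the reciprocal speed

$$
\kappa_\omega(s)=1+\chi(s_i)\Big(\frac1{\tau(s_i)}-1\Big)\,\varpi\Big(\frac{s-s_i}{\tau(s_i)}\Big),\qquad s\in[s_i,s_{i+1}].
$$

This is smooth in $(s,y,\omega)$, takes values in $[\kappa_-,\kappa_+]$, and has integral $\hat\tau(s_i)$ over $[s_i,s_{i+1}]$. Define $S_\omega$ by $\int_s^{S_\omega s}\kappa_\omega=\hat\tau(s)$. Then

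$$
S_\omega s=Ts\qquad\text{whenever }A(s)\equiv\omega. \tag{4}
$$

Differentiation gives

$$
(\kappa_\omega\circ S_\omega)\,S_\omega'=\kappa_\omega+\hat\tau'\ge(1-\chi)T'+\chi\kappa_--O(1/L_0).
$$

Fix $L_0$ so that the right-hand side is positive. Each $S_\omega$ is then an increasing diffeomorphism of $\mathbb R$, and $S_\omega s\ge s+2c_0$ for a constant $c_0>0$. Fix a compact interval $I$, independent of $y$ and $\omega$, such that for $s$ outside its interior we have $\chi(s)=0$ and $\kappa_\omega=1$ on $[s,Ts]$. For these $s$, $S_\omega s=Ts$.

**2. Widths of the strands.** A *splitting* is a smooth positive function $b_\omega(s)$ with $\int_{\mathbb T}b_\omega\,\mathrm d\omega=1$. Given a splitting, the density

$$\bar m=\int_{\mathbb T}(S_\omega)_\#(b_\omega m_0)\,\mathrm d\omega$$

equals $m_1$ outside $TI$ and has the same mass as $m_1$ on $TI$. So there is a unique increasing diffeomorphism $R$, equal to the identity outside $TI$, with $R_\#\bar m=m_1$. Define a new splitting $\mathcal Mb$ by

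$$(\mathcal Mb)_\omega\,m_1=(R\circ S_\omega)_\#(b_\omega m_0).$$

Let $p$ be a smooth positive probability density on $\mathbb T$, and let $\zeta\in C_c^\infty(U;[0,1])$ equal $1$ on $\operatorname{supp}\chi_1$. Start from the $T$-invariant splitting

$$b^0_\omega(s)=1+\zeta(y)\big(p(A(s)-\omega)-1\big).$$

Put $b^{i+1}=\mathcal Mb^i$, and let $R^i$ be the diffeomorphism associated with $b^i$. For $y\notin\operatorname{supp}\chi_1$ we have $S_\omega=T$, $R^i=\mathrm{id}$ and $b^i=b^0$. For $y\in\operatorname{supp}\chi_1$ and each fixed $i$, we claim that as $p\to\delta_0$ weakly,

$$
b^i_\omega\,\mathrm ds\,\mathrm d\omega\to\mathrm ds\,\delta_{A(s)}(\mathrm d\omega)\ \text{ vaguely},\qquad\|R^i-\mathrm{id}\|\to0. \tag{5}
$$

The first statement holds for $i=0$. Suppose it holds for $i$. Multiply by $m_0$ and push forward by the proper continuous map $(s,\omega)\mapsto(S_\omega s,\omega)$. By (3) and (4), the limit is $m_1\,\mathrm ds\,\delta_{A(s)}(\mathrm d\omega)$. Hence $\bar m\to m_1$ vaguely. The distribution functions on $TI$ then converge uniformly, so $R^i\to\mathrm{id}$. This gives the first statement for $i+1$. The argument also applies along convergent sequences of $y$, so (5) is uniform in $y$.

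Next, $b^0=b^1$ on $(-\infty,\min I]$. Suppose $b^i=b^{i+1}$ on $(-\infty,s]$. Their push-forwards under $S_\omega$ agree on $(-\infty,s+2c_0]$, and so do $R^i$ and $R^{i+1}$. If $\|R^i-\mathrm{id}\|\le c_0$, it follows that $b^{i+1}=b^{i+2}$ on $(-\infty,s+c_0]$.

There is thus an index $i_0$, independent of $p$, such that for all $p$ close enough to $\delta_0$,

$$b^{i_0}=\mathcal Mb^{i_0}\qquad\text{on }(-\infty,\max I+3\|\tau\|].$$

To the right of $TI$, this identity says $b^{i_0}=b^{i_0}\circ T^{-1}$. We can therefore continue $b^{i_0}$ from this half-line by $T$-invariance to a splitting $b$. With $T_\omega=R^{i_0}\circ S_\omega$, we obtain

$$
(T_\omega)_\#(b_\omega m_0)=b_\omega m_1\ \text{ on }\mathbb R,\qquad T_\omega=T\ \text{ outside }I.
$$

Put $J_\omega(s)=\int_s^{T_\omega s}b_\omega m_1$, which is positive. Then

$$
J_\omega'=b_\omega(m_0-m_1),\qquad\int_{\mathbb T}J_\omega\,\mathrm d\omega=J. \tag{6}
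$$

The second identity holds to the left of $I$ by (3), and both sides have the same derivative.

**3. Assembling the strands on a cylinder.** For $c\in[0,1]$, the functions $b_{c,\omega}=1-c+cb_\omega$ and $J_{c,\omega}=(1-c)J+cJ_\omega$ also satisfy (6). Define a coordinate $\theta$ and a stream function $\Psi_c$ by

$$
\theta=\Theta_c(s,\omega)=\int_0^\omega b_{c,\omega'}(s)\,\mathrm d\omega',\qquad J\theta+\Psi_c(s,\theta)=\int_0^\omega J_{c,\omega'}(s)\,\mathrm d\omega' .
$$

The function $\Psi_c$ is smooth and $1$-periodic in $\theta$. It vanishes if $c=0$ or $y\notin\operatorname{supp}\zeta$. Differentiating in $\omega$ and in $s$, and using (6), gives

$$
J+\partial_\theta\Psi_c=\frac{J_{c,\omega}}{b_{c,\omega}}>0,\qquad(J+\partial_\theta\Psi_c)\,\partial_s\Theta_c=-\partial_s\Psi_c .
$$

For a stream function $\Psi$, consider the system

$$
\dot s=\frac{J+\partial_\theta\Psi}{m_t},\qquad\dot\theta=-\frac{\partial_s\Psi}{m_t},\qquad t\in[0,1]. \tag{7}
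$$

For $\Psi=\Psi_c$, it preserves $\omega$ and reduces to $\dot s=J_{c,\omega}/(b_{c,\omega}m_t)$. As in (3), the endpoint of a path starting at $s$ is determined by $\int_s^{s(1)}b_{c,\omega}m_1=J_{c,\omega}(s)$. Hence $s(1)=T_\omega s$ if $c=1$, and $s(1)=Ts$ for every $c$ if $s\notin I$.

To obtain compact support, take

$$\Psi(s,\theta)=\Psi_{\chi_0(s/L)}(s,\theta).$$

We need bounds that are uniform for large $|s|$. On each end of the tube, $b$ is a smooth positive function of $(A(s)\bmod1,y,\omega)$, and it equals $1$ for $y\notin\operatorname{supp}\zeta$. By Lemma A.1, $b$ and $1/b$ are bounded in $C^2$ with respect to $(s,\omega)$. The ratios $(m_t/J)^{\pm1}=(\rho_t/a)^{\pm1}$ are smooth on $M$, so they are bounded together with their $s$-derivatives. Finally, $J_\omega/J$ is a weighted mean of $b_\omega$ over $[s,Ts]$, and

$$(J_\omega/J)'=(b_\omega-J_\omega/J)(m_0-m_1)/J.$$

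It follows that $\Psi_c/J$ is bounded in $C^2$ with respect to $(s,\theta,c)$.

The right-hand sides of (7) for the $\Psi_c$ are thus uniformly bounded and Lipschitz. Along any one path, the system for $\Psi$ differs by $O(1/L)$ from a system with constant $c$. For large $L$, paths starting in $I$ see only $c=1$. By Gronwall's inequality,

$$
s(1)=T_\omega s\quad(s\in I),\qquad s(1)=Ts+O(1/L)\quad(s\notin I). \tag{8}
$$

Put $\kappa(s,\theta)=\kappa_\omega(s)$ at $\theta=\Theta_1(s,\omega)$. To the path of (7) starting at $(s,\theta)$, assign

$$
\tau^*=\int_0^1\kappa\,\dot s\,\mathrm dt,\qquad\mathcal L^*=\int_0^1\big(F(s(1))-F(s(t))\big)\,\kappa\,\dot s\,\mathrm dt .
$$

By (8) and the definition of $S_\omega$,

$$
|\tau^*-\hat\tau|\le\kappa_+\|R^{i_0}-\mathrm{id}\|+O(1/L). \tag{9}
$$

Let $\mathcal L(s)=\int_s^{Ts}(F(Ts)-F(s'))\,\mathrm ds'$ be the integrand of $\mathcal A$. Outside $I$, we have $\mathcal L^*-\mathcal L=O(1/L)$. On $I$, we use $\mathrm d\theta=b_\omega\,\mathrm d\omega$, (4) and (5). Letting $L\to\infty$ and then $p\to\delta_0$ gives

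$$
\int_W\int_{\mathbb T}(\mathcal L^*-\mathcal L)\,\mathrm d\theta\,\mathrm d\mu\to\int_W\chi\,(1-\tau)\int_0^1\big(F(Tx)-F(\varphi_{z\tau(x)}x)\big)\varpi(z)\,\mathrm dz\,\mathrm d\mu(x). \tag{10}
$$

By (2), the limit has modulus at most $\Gamma\|\tau-1\|$. Fix $p$ and then $L$ so that the errors in (9) and (10) are below $\eta/2$.

**4. Placing the strands in $M$.** As $d\ge2$, there is a transverse coordinate $y_1$. Evaluate $\kappa$ at $\theta=\sigma y_1$, and put

$$
\psi=\sigma^{-1}\Psi(s,y,\sigma y_1),\qquad\tilde J=J+\partial_{y_1}\psi=J+\partial_\theta\Psi+O(1/\sigma).
$$

For large $\sigma$ we have $\tilde J>0$. Define

$$
\tilde a\,\mathrm{vol}=\kappa\tilde J\,\mathrm ds\,\mathrm dy,\qquad\tilde v=\frac1\kappa\Big(\partial_s-\frac{\partial_s\psi}{\tilde J}\,\partial_{y_1}\Big).
$$

In coordinates, the flux has changed by $(\partial_{y_1}\psi,-\partial_s\psi,0,\dots,0)$, which is divergence free. So $(\tilde v,\tilde a)$ is a transport pair. All changes lie in a compact subset of $W$ independent of $\sigma$, and $|\kappa\tilde v-v|=O(1/\sigma)\,|v|$.

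In the variables $(s,y,\theta=\sigma y_1)$, the new Moser flow is an $O(1/\sigma)$ perturbation of (7) with $\dot y=0$. Hence the new travel time and action integrand equal $\tau^*$ and $\mathcal L^*$, evaluated at $(s,y,\sigma y_1)$, up to $O(1/\sigma)$. Averaging in the fast variable shows that $\tilde{\mathcal A}-\mathcal A$ tends to the left-hand side of (10). A large $\sigma$ completes the proof. ∎

We now prove the proposition. Along a nonconstant orbit, $F$ increases from one value in $F(Z)$ to another. Choose one level of $F$ between each two consecutive values in $F(Z)$, and cover each level set by $d$ open sets diffeomorphic to open subsets of $\mathbb R^{d-1}$. This gives at most $N$ hypersurfaces $U_i$, whose tubes $W_i$ cover $M\setminus Z$.

The compact set $\{|\tau-1|\ge\eta/2\}$ misses $Z$. Write it as a union of compact sets $K_i\subset W_i$. Apply Lemma A.3 successively to $K_i$ and to the tube over $U_i$ for the current field, with a small tolerance $\eta'$.

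These applications are legitimate. Since $\hat\tau$ lies between $\tau$ and $1$, each step worsens $\kappa_\pm$, $\Gamma$ and the pointwise value of $|\tau-1|$ by at most $O(\eta')$. The current field is therefore $v/\kappa+O(\eta')|v|$, where $\kappa_-^N-O(\eta')\le\kappa\le\kappa_+^N+O(\eta')$. Moreover,

$$
\Big\langle\nabla F-\frac v\kappa,\frac v\kappa\Big\rangle\ge\frac1\kappa\Big(1+\mathfrak m-\frac1\kappa\Big)|v|^2. \tag{11}
$$

As $\kappa_-^N(1+\mathfrak m)>1$, the current triple is a subsolution for small $\eta'$. Its flow lines are those of a field within $O(\eta')$ of $v$, so the current tube over $U_i$ still contains $K_i$.

At the end, $|\tilde\tau-1|\le\eta/2+N\eta'$ everywhere. The estimates for the action add up to the stated bound. ∎

### A.5 Proof of Theorem 3.2

We may assume $\varepsilon\le1$, and it suffices to prove the estimate for the action with $5\varepsilon$.

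**1. The first synchronization.** Choose $\varpi$ with $2N\|\nabla F\|^2\int_0^1(1-z)\varpi\,\mathrm dz\le\varepsilon$.

Let $h$ be a smooth function equal to $1$ outside small balls around the points $z\in Z$, with $1\le h\le h(z)=1/\tau(z)$ on the ball around $z$. Replace $(v,a)$ by $(v/h,ha)$. The Moser flow is unchanged, the margin does not decrease, and now $\tau=1$ on $Z$.

A Moser path that meets a small ball around $z$ stays near $z$. Hence, as the balls shrink, the new travel time is at most $1+o(1)$ and the action changes by $o(1)$. Fix the balls so that this change is at most $\varepsilon$, $\tau\le2$, and Proposition 4.2 applies.

By that proposition and (11), there are constants $Q_*,\mathfrak m_1>0$ with the following property. For every $\delta_1>0$ there is a subsolution $(v_1,a_1,F_1)$ with $F_1=F$, $Q_1\le Q_*$, margin at least $\mathfrak m_1$, $\|\tau_1-1\|\le\delta_1$, $\tau_1=1$ on $Z$, and action within $3\varepsilon$ of the original one.

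**2. The induction.** Put

$$
K_k=\{r\ge2^{-k}\},\quad Q^*=4Q_*\Lambda(2Q_*),\quad c_*=\frac1{4\Lambda(Q^*)},\quad\mathfrak m_{k+1}=\frac{c_*\,\mathfrak m_k}{2\Lambda(Q^*)^3}.
$$

Consider subsolutions with zero set $Z$, $Q\le Q^*$, margin at least $2\mathfrak m_{k+1}$, potential within $1$ of $F$, $\tau=1$ on $Z$ and $\|\tau-1\|\le2\delta_k$. For them, $\kappa_\pm=1+O(\delta_k)$. By (2), we can fix $\delta_k\le1/k$ in advance so that Proposition 4.2 applies to all of them and gives, for small $\eta$,

$$
|\tilde v-v|\le2^{-k}|v|,\quad\tilde Q\le(1+2^{-k-1})Q,\quad\tilde{\mathfrak m}\ge\mathfrak m_{k+1},\quad|\tilde{\mathcal A}-\mathcal A|\le2^{-k}\varepsilon. \tag{12}
$$

We construct subsolutions $(v_k,a_k,F_k)$ with margin at least $\mathfrak m_k$, $\tau_k=1$ on $Z$, $\|\tau_k-1\|\le\delta_k$, and

$$
Q_k\le(2-2^{1-k})Q_*\ \text{ outside }K_k,\qquad Q_k\le2^{l-k}Q^*\ \text{ on }K_l\quad(1\le l\le k). \tag{13}
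$$

Step 1 provides the case $k=1$. Given the $k$-th subsolution, choose $0<\alpha_k\le1/k$ with the following property.

> $(\ast_k)$ Suppose two regular $C^1$ arcs in $K_k$ start at the same point, and their tangents all make an angle at most $\alpha_k$ with $v_k$, or all with $-v_k$. If the values of $F_k$ at their endpoints differ by at most $\alpha_k$, then the endpoints are at distance at most $1/k$.

Such an $\alpha_k$ exists by Gronwall's inequality. Indeed, when parametrized by $F_k$, the arcs solve $\dot x=v_k/\mathrm dF_k(v_k)$ up to $O(\alpha_k)$, and this field is smooth near $K_k$. Set

$$
\eta_k=2^{-k}\min\Big\{\varepsilon,\ \delta_k,\ \min_{l\le k}\frac{\alpha_l}{4(1+\|\nabla F_l\|)}\Big\}.
$$

Apply Proposition 4.1 with tolerance $\eta_k/2$, with $O$ the interior of $K_{k+1}$, and with $\xi^2\le1-c_*$ everywhere and $\xi^2=1-c_*$ on $K_k$. Call the resulting diffeomorphism $H_k$. The relative defect is now at most $Q_k/4$ on $K_k$, at most $Q^*/2$ on $K_{k+1}\setminus K_k$, and unchanged elsewhere. The margin is at least $2\mathfrak m_{k+1}$, and the travel time is within $2\delta_k$ of $1$.

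Now apply Proposition 4.2 with a sufficiently small tolerance. By (12), the result $(v_{k+1},a_{k+1},F_{k+1})$ satisfies the induction hypotheses, and

$$
\operatorname{dist}(H_k,\mathrm{id})\le\eta_k,\qquad\|F_{k+1}-F_k\|\le\eta_k,\qquad\angle\big(v_{k+1},(H_k)_*v_k\big)\le\eta_k. \tag{14}
$$

Over all stages, the potential changes by at most $\varepsilon$ and the action by at most $2\varepsilon$.

**3. Convergence.** We have $|v_{k+1}-v_k|\le\beta_k|v_k|$, where

$$
1+\beta_k=\begin{cases}(1+2^{-k})\Lambda(Q_k)&\text{on }K_{k+1},\\ 1+2^{-k}&\text{elsewhere.}\end{cases}
$$

If $l$ is the first index with $x\in K_l$, then the factor $\Lambda(Q_k(x))$ occurs only for $k\ge l-1$, and $Q_k(x)\le2^{l-k}Q^*$ for these $k$. Since $\Lambda(q)=1+O(\sqrt q)$, the series $\sum_k\beta_k$ is bounded on $M\setminus Z$ and converges uniformly on each $K_l$.

Consequently $|v_k|\le Cr$ with $C$ independent of $k$, and $v_k$ converges uniformly on $M$ to a field that vanishes exactly on $Z$. By (2) and (13), the defects satisfy $|e_k|\le CQ_kr$ and tend to zero uniformly. Thus $F_k$ converges in $C^1$ to a function $f$, with $v_k\to\nabla f$ and $|\nabla f|\le Cr$.

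**4. Uniqueness of trajectories.** Because $|\nabla f|\le Cr$, a trajectory that meets $Z$ is constant. Consider two forward trajectory arcs $x^1,x^2$ that start at one point outside $Z$ and end at the same value of $f$. We show that their endpoints coincide.

Both arcs lie in some $K_{l-1}$. Choose $k\ge l$ so large that

$$
\sum_{i\ge k}\eta_i\le2^{-l},\qquad\prod_{i\ge k}\Lambda(2^{l-i}Q^*)^2\le2 .
$$

For $j>k$, $k\le i\le j$ and $x\in\{x^1,x^2\}$, let $x_i=H_i^{-1}\circ\dots\circ H_{j-1}^{-1}\circ x$, with $x_j=x$. By (14), these arcs lie in $K_l$. Let $\theta_i$ be the largest angle between $\dot x_i$ and $v_i$.

A linear map $D$ enlarges angles by at most the factor $|D|\,|D^{-1}|$. Proposition 4.1, (13) and (14) therefore give

$$
\theta_i\le\Lambda(2^{l-i}Q^*)^2(\theta_{i+1}+\eta_i),\qquad\text{so}\qquad\theta_k\le2\Big(\theta_j+\sum_{i\ge k}\eta_i\Big).
$$

We have $\theta_j\to0$ as $j\to\infty$, and $(1+\|\nabla F_k\|)\sum_{i\ge k}\eta_i\le\alpha_k/4$. Hence, for large $j$,

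$$
\theta_k\le\alpha_k,\qquad\operatorname{dist}(x_k,x)\le\alpha_k/4,\qquad|F_k(x_k)-f(x)|\le\alpha_k/4 .
$$

The arcs $x^1_k$ and $x^2_k$ thus satisfy the hypotheses of $(\ast_k)$. So the endpoints of $x^1$ and $x^2$ are within $2/k$ of each other. Since $k$ can be arbitrarily large, they coincide.

The position on a forward trajectory is therefore determined by its starting point and the value of $f$. The time is then determined by $\mathrm dt=\mathrm df/|\nabla f|^2$. The same argument applies backward in time, so $f$ is admissible.

**5. The endpoint.** By Remark 2.2, the flows $\varphi^k$ of $v_k$ converge uniformly to $\varphi$ on bounded time intervals. Since $\tau_k\to1$ uniformly, the maps $T_k(x)=\varphi^k_{\tau_k(x)}(x)$ converge uniformly to $\varphi_1$. Each $T_k$ pushes $\mu$ to $\nu$, and hence so does $\varphi_1$. For the same reason, $\mathcal A(v_k,a_k,F_k)\to\mathcal A(f)$. ∎

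### A.6 Proof of Proposition 3.4

**1. Existence.** We use Abel's equation, as De Nitti and Fernández-Real do on the line, and then adjust the mean of the field.

By Sard's theorem, $\mu-\nu$ has a primitive $j$ that changes sign and has only simple zeros. Then $(j,1)$ is a transport pair, and each arc between consecutive zeros is a tube. With $A$ from Lemma A.1, put $v=j/\partial_sA$ on each arc and $v=0$ at the zeros. The derivative

$$\partial_xv=\frac{\partial_xj}{\partial_sA}-\frac{\partial_s^2A}{(\partial_sA)^2}$$

is bounded, so $v$ is Lipschitz. Since $\mathrm dA(v)=1$, its time-one map is $T$.

If $\int v\neq0$, choose an arc on which $v$ has the opposite sign. There, replace $v$ by $v/p_\varrho(A)$, where $p_\varrho$ is the Poisson kernel of period $1$ and mean $1$, with $0\le\varrho<1$. The field remains Lipschitz and has the same time-one map. Its $L^1$ norm on the arc is continuous in $\varrho$, and it tends to infinity as $\varrho\to1$ by Fatou's lemma. So $\int v=0$ for some $\varrho$, and $v$ has a $C^{1,1}$ primitive.

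**2. A pair without a $C^2$ potential.** The obstruction is of the kind known from embedding interval diffeomorphisms in flows (Kopell, 1970). In this step, primes denote $\partial_x$.

Let $\delta=1/100$, $\mu=1$ and $\nu=1+\beta/2$. Here $\beta$ is smooth and odd, satisfies $\beta(x+\frac12)=-\beta(x)$, is positive on $(0,\frac12)$, is nondecreasing on $[-\delta,\delta]$, and equals $1$ on $[\delta,\frac12-\delta]$.

Suppose $f\in C^2$ joins $\mu$ to $\nu$. Let $v=f'$, and let $T$ be the time-one map of the lifted flow. From $\nu(Tx)T'(x)=1$ and $v(Tx)=T'(x)v(x)$ we get $v=(\nu v)\circ T$. Differentiating gives

$$
v'(x)-v'(Tx)=\frac{\nu'v}{\nu}(Tx). \tag{15}
$$

The function $j(x)=\int_x^{Tx}\nu$ has the sign of $v$, and $j'=-\beta/2$. Since $v$ changes sign, $j(0)>0>j(\frac12)$. Also $j(0)-j(\frac12)\ge\frac14-\delta$. The reflection $x\mapsto\frac12-x$ preserves $\mu$ and $\nu$, so we may assume $j(0)\ge\frac18-\frac\delta2$.

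The set where $v>0$ is an arc $(x_-,x_+)$ with $-\frac12<x_-<0<x_+<\frac12$. We have

$$j(-\delta)\ge\tfrac18-\delta>2\delta=\int_{-\delta}^\delta\nu,$$

so $T(-\delta)>\delta$. The $T$-orbit of $-\delta$ thus runs from $x_-$ to $x_+$ and avoids $(-\delta,\delta)$. Along it $\nu'\le0$, and summing (15) gives $v'(x_-)\le v'(x_+)$.

At a zero of $v$, however, $v'=\log T'=-\log\nu$. Hence $v'(x_-)>0>v'(x_+)$, a contradiction. ∎

## B Further Directions and Limitations

For $d\ge2$ and $0<t<1$, the measures $\gamma(t)$ have full support and no atoms, because they are images of $\mu$ under homeomorphisms. We do not prove that they are absolutely continuous, and the concentration in Lemma A.3 suggests that they need not be. On the circle, the flow is bi-Lipschitz, so they have bounded positive densities.

Proposition 3.4 excludes $C^2$ potentials only in dimension one. In higher dimensions, we do not know which pairs admit smooth geodesics, or for which $\alpha>0$ Theorem 3.1 holds in $C^{1,\alpha}$. The proof uses compactness of $M$, so it does not settle the conjecture of Stein, Datar and Ay on elliptic densities in $\mathbb R^d$.
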